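# Generic identifiability of time-varying Markov dynamics from repeated daily histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wearable device data are often reduced to one histogram per day before groups are compared. We ask which group differences survive the loss of the time stamps. Suppose that a day is a Markov chain of $n\ge 40$ epochs on $K$ intensity categories, with a different unknown transition matrix at every epoch. We prove that, for $K\ge3$ and all chains outside an algebraic set of measure zero, the distribution of the daily histogram determines the chain up to reversal of time. This fails for $K=2$. Suppose next that days are independent given the individual, and that a population consists of finitely many generic chains (up to about a million for three categories and 1440 epochs). Then two histograms per individual distinguish it, up to reversal, from every other population of Markov chains, whereas one does not. A two-sample test against such a population needs at most a constant multiple of the sample size required with complete records of unknown direction. The constant depends on the population and the dimensions, and the loss can be severe: for uniformly mixing chains, some perturbations are attenuated by $\exp(-\gamma n^{1/(K-1)})$ or more, up to a polynomial factor.

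## 1. Introduction

An accelerometer records an activity intensity in each epoch of a day, typically for a week or two. A day is traditionally summarized by three totals: the time spent in sedentary, light and moderate-to-vigorous activity. Zhang, Merikangas, Li and Shou (2021) argued that these totals discard much of the record. They kept the whole daily histogram, which also spares the analyst from aligning schedules, and developed graph-based two-sample tests for repeated histograms. Zhang et al. (2025) later allowed unequal numbers of days.

These tests concern the distribution of histograms, while the scientific question concerns the behavior that produces them. A histogram has no time stamps, so it is natural to expect that differences in timing are lost. This concern has motivated time-specific representations (Ghosal et al., 2022). To interpret a histogram test, one needs to know which different populations give the same distribution of histograms.

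We study this question for Markov chains whose transition probabilities vary over the day, a model used for circadian activity data (Huang et al., 2018). With three categories and one-minute epochs, the model has 8636 free parameters, and a day yields only three counts with a fixed sum. If the epochs are independent, their order cannot be recovered. We show that generic dependence restores it. Outside an algebraic set of measure zero, the distribution of the three totals determines the transition matrix at every minute, except that the whole day may be read backwards.

Earlier work on unordered trajectories concerns one transition mechanism that does not change with time. The closest result is that of Pemmasani (2026), who studies which generators of a time-homogeneous finite chain share an occupation law. The ambiguities there are time reversal and partial versions of it. Tsai et al. (2017) give a learning method for homogeneous chains from unordered data. For certain inhomogeneous chains, Dietz and Sethuraman (2007) derive limiting occupation laws. We know of no result that recovers a time-varying chain from its counts. Here the number of unknowns grows with the length of the day while the alphabet stays fixed. Algebraically, we must factor a polynomial as a product of $K\times K$ matrices in only $K$ variables. The related reconstruction results of Kayal, Nair and Saha (2019) require many more variables than rows.

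Section 2 proves generic identifiability for $K\ge3$ categories and $n\ge40$ epochs. Section 3 lets individuals follow different chains. It shows that two conditionally independent days identify a generic population with finitely many types, and it derives the consequence for two-sample testing. Section 4 shows that the surviving information can be very expensive to extract. All proofs are in the Supplement.

## 2. Identifiability of time-varying dynamics from histogram objects

### 2.1. A Markov model for the epochs of a day

A day is a path $x=(x_1,\dots,x_n)\in\{1,\dots,K\}^n$. Let $\mathcal M$ be the compact set of probability laws of the form
$$
f(x)=\pi(x_1)\prod_{t=1}^{n-1}P_t(x_t,x_{t+1}),
$$
where the initial law $\pi$ and the transition matrices $P_t$ are arbitrary. The positive members of $\mathcal M$ form a smooth manifold of dimension $d-1$, where
$$
d=K+(n-1)K(K-1).
$$

The histogram $H(x)$ is the vector of category counts. It takes $D=\binom{n+K-1}{K-1}$ values. We write $Sf$ for its distribution under $f$, so that $S$ is a linear map. The reversed law $f^R(x)=f(x_n,\dots,x_1)$ also belongs to $\mathcal M$, and $Sf^R=Sf$.

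As in Allman, Matias and Rhodes (2009), a property is *generic* if it holds outside the zero set of a polynomial that is not identically zero on the parameter space. It then holds on an open set of full Lebesgue measure. Generic chains are always taken to be positive.

### 2.2. Three categories determine a generic chain

**Theorem 2.1.** *Let $K\ge3$ and $n\ge40$. For generic $f\in\mathcal M$ and every $g\in\mathcal M$,*
$$
Sg=Sf\quad\Longleftrightarrow\quad g=f\ \text{ or }\ g=f^R .
$$
*Moreover, $S$ is injective on the tangent space of $\mathcal M$ at $f$.*

*For $K=2$ and $n\ge2$, a generic chain shares its histogram distribution with a family of chains of dimension at least $n-1$.*

No genericity is required of the competitor $g$. The second assertion says that the Fisher information of a histogram is nonsingular for all $d-1$ parameters.

The proof regards $Sf$ as a polynomial and uses the tangent space of the model at that polynomial. We determine the polynomials whose products with all linear forms are tangent. They reveal the two ends of the day, and the transition matrices can then be removed one at a time. The use of tangent spaces to prove generic uniqueness is familiar from secant varieties (Chiantini and Ciliberto, 2002).

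The argument also covers three other models for wearable data.

**Corollary 2.2.** *Let $n\ge40$, and let $K\ge3$ in (a) and (b).*

*(a) Structured schedules. Let $\pi,P_1,\dots,P_7$ be unrestricted. For $t\ge8$, let $P_t=P_t(\eta)$ have positive entries that are real-analytic on a connected open set of parameters $\eta$. Suppose that $(I,\dots,I)$ is in the closure of the set of sequences $(P_t(\eta))_{t\ge8}$. For almost every $f$ in this model, any $g$ in the model with $Sg=Sf$ is $f$ or $f^R$.*

*(b) Hidden states. Let $\mathcal E$ be a linearly independent family of distributions on $\mathbb R^p$. Consider hidden Markov models with finitely many states and distinct, time-constant emission laws from $\mathcal E$. If the hidden chain is generic on $K$ states, the law of the daily empirical distribution determines the law of the observed sequence within this class, up to reversal.*

*(c) Continuous intensities. Let $f\propto\prod_tW_t(x_t,x_{t+1})$ be a density on $\mathcal X^n$, where $\mathcal X\subset\mathbb R^p$ is open and the $W_t$ are random, positive and continuous. Suppose that their $9(n-1)$ values on any three distinct points have a joint density. Almost surely, the law of the daily empirical distribution determines $f$ up to reversal among all densities that are such products of continuous nonnegative kernels.*

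Part (a) includes multinomial logit transitions with free intercepts and harmonic or spline terms. In (b), $\mathcal E$ can be the Gaussian family (Yakowitz and Spragins, 1968), and neither the emission parameters nor the number of states need be known.

For $p=1$, the 2-Wasserstein distance between two empirical distributions is proportional to the Euclidean distance between the sorted vectors. Take one day per individual, with groups of asymptotically proportional sizes following $f$ and $g$ as in (c). By Henze and Penrose (1999), the minimum spanning tree test of Friedman and Rafsky (1979) is then consistent against every $g\notin\{f,f^R\}$.

## 3. Two-sample comparisons with repeated histograms

A population is a probability measure $\Pi$ on $\mathcal M$. Each individual draws a chain from $\Pi$ and then generates independent days from that chain.

One day cannot identify a population of positive chains, even with time stamps. A population in which each individual repeats one fixed path, drawn from $\int f\,d\Pi$, gives the same one-day data.

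Fix $l\ge2$ and define
$$
\Gamma_\Pi=\int Sf\otimes Sf\,d\Pi(f),\qquad
Q_\Pi=\frac12\int\{f^{\otimes l}+(f^R)^{\otimes l}\}\,d\Pi(f).
$$
Here $\Gamma_\Pi$ is the law of two histograms from one individual. The benchmark $Q_\Pi$ is the law of $l$ complete records, with one unobserved fair coin per individual deciding whether they are read backwards. Unmarked norms are Euclidean.

**Theorem 3.1.** *Let $K\ge3$, $n\ge40$ and $1\le M\le D-d$. Let $\Pi=\sum_{a=1}^Mw_a\delta_{f_a}$, where $(f_1,\dots,f_M)$ is generic and all $w_a>0$. There is a constant $c=c(\Pi,n,K,l)>0$ such that every probability measure $\Pi'$ on $\mathcal M$ satisfies*
$$
\|\Gamma_{\Pi'}-\Gamma_\Pi\|\ \ge\ c\,\|Q_{\Pi'}-Q_\Pi\| .
$$
*Furthermore, $\Gamma_{\Pi'}=\Gamma_\Pi$ if and only if $\Pi'(\{f_a,f_a^R\})=w_a$ for every $a$.*

The second population may have infinitely many types. For $K=3$ and $n=1440$, the bound on $M$ is $1{,}030{,}324$. Identifying a mixture through the span of its components is an idea from the theory of grouped samples (Vandermeulen and Scott, 2019).

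Suppose that each group has $N$ individuals with at least two days each. Let $\hat\Gamma_1$ and $\hat\Gamma_2$ be the empirical laws of the first two histograms in the two groups.

**Corollary 3.2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. The test that rejects when $\|\hat\Gamma_1-\hat\Gamma_2\|^2>2/(\alpha N)$ has level at most $\alpha$. For $\Pi$ as in Theorem 3.1, there are constants $C,c'>0$, not depending on $\Pi'$, such that the following hold whenever $\Delta=\|Q_{\Pi'}-Q_\Pi\|>0$.*

1. *This test has power at least $1-\beta$ at $(\Pi,\Pi')$ if $N\ge C/\Delta^2$.*
2. *Any level-$\alpha$ test based on the benchmark records needs $N\ge c'/\Delta^2$ to have that power.*

## 4. Information loss and the number of categories

The preceding constants are not uniform in the number of epochs. For a single chain, the worst attenuation is
$$
c(f)=\inf_{g\in\mathcal M\setminus\{f,f^R\}}
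\frac{\|Sg-Sf\|_1}{\min(\|g-f\|_1,\ \|g-f^R\|_1)} .
$$
Theorem 2.1 and compactness give $c(f)>0$ for generic $f$ when $K\ge3$ and $n\ge40$.

**Theorem 4.1.** *Let $K\ge3$ and $n\ge40$, and suppose that all initial and transition probabilities of $f$ are at least $\delta>0$. There are constants $C,\gamma>0$, depending only on $K$ and $\delta$, such that*
$$
c(f)\le C\,n^K\exp\{-\gamma n^{1/(K-1)}\}.
$$

With three categories the exponent has order $\sqrt n$. Each additional category lowers the power of $n$ in this obstruction. We do not prove a matching lower bound on $c(f)$.

## 5. Discussion

Within the generic Markov model, three daily totals identify the dynamics up to the direction of time, and a second day identifies finite heterogeneity between individuals. Histogram tests are therefore not invariant to changes of schedule. For example, reordering the transition matrices of a generic chain changes the distribution of its histogram. Theorem 4.1 shows, however, that some changes in the dynamics will be undetectable at realistic sample sizes.

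The results have several limits. We have not described the exceptional set, which contains chains with independent epochs. A generic statement also says nothing about a particular lower-dimensional model unless that model is treated separately, as in Corollary 2.2(a). We assume first-order dependence within days and conditional independence between days, and we give no efficient reconstruction algorithm. The bound $n\ge40$ is not optimized. Determining whether the exponent in Theorem 4.1 is sharp would measure the value of additional cutpoints.

## Supplement A. Proofs of theorems

### A.1. An algebraic form of the problem

Take $K=3$. For complex $3\times3$ matrices $\theta=(W_1,\dots,W_{n-1})$, define
$$
f_\theta(x)=\prod_tW_t(x_t,x_{t+1}),\qquad
\Phi(\theta)=\sum_xf_\theta(x)\,z_{x_1}\cdots z_{x_n}.
$$
The coefficients of $\Phi(\theta)$ are the entries of $Sf_\theta$.

Let $\mathcal Y\subset(\mathbb C^{3\times3})^{n-8}$ be an irreducible variety that contains $(I,\dots,I)$ and some point with no zero entries. Put $\Theta=(\mathbb C^{3\times3})^7\times\mathcal Y$. Except in Corollary 2.2(a), $\mathcal Y$ will be the whole space.

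**Proposition A.1.** *For $n\ge40$, there is a nonempty Zariski open set $U\subset\Theta$ on which the following hold.*

1. *If $\theta'\in\Theta$ and $\Phi(\theta')=\Phi(\theta)$, then $f_{\theta'}\in\{f_\theta,f_\theta^R\}$.*
2. *Any direction that annihilates the derivative of $\Phi$ also annihilates that of $f_\theta$.*
3. *For each pair of states, $f_\theta$ and $f_\theta^R$ differ on some path using only that pair.*

Let $\mathcal F_e$ be the space of forms of degree $e$ in $z_1,z_2,z_3$, and let $Z=\operatorname{diag}(z_1,z_2,z_3)$. Define row vectors $A_t$ and column vectors $B_t$ by
$$
A_1=\mathbf 1^T,\quad A_{t+1}=A_tZW_t,\qquad B_n=\mathbf 1,\quad B_t=W_tZB_{t+1}.
$$
Then $\Phi=A_tZB_t$ for every $t$, and
$$
\partial\Phi/\partial W_t(i,j)=z_iz_jA_{t,i}B_{t+1,j}. \tag{A.1}
$$
Let $T_\theta$ be the span of all these derivatives.

A *gauge change* replaces $(W_{t-1},W_t)$ by $(W_{t-1}\Lambda,\Lambda^{-1}W_t)$, with $\Lambda$ invertible and diagonal. It preserves $f_\theta$. The corresponding directions are
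$$
\dot W_t(i,j)=W_t(i,j)\{\zeta_{t+1}(j)-\zeta_t(i)\},\qquad \zeta_1=\zeta_n=0. \tag{A.2}
$$
When no entry vanishes, they form a space of dimension $3(n-2)$. Hence $\dim T_\theta\le 6n-3$ on a dense set, and therefore everywhere.

The central object is
$$
\mathcal C_\theta=\{C\in\mathcal F_{n-1}: z_kC\in T_\theta\text{ for }k=1,2,3\}.
$$
By (A.1), it contains the six forms $L_i=z_iA_{n-1,i}$ and $R_i=z_iB_{2,i}$. In the next two subsections we also write $(u,x,y)=(z_1,z_2,z_3)$.

### A.2. A calculation at one parameter value

**Lemma A.2.** *For generic $\theta\in\Theta$, $\dim T_\theta=6n-3$ and $\dim\mathcal C_\theta\le9$.*

*Proof.* Maximal rank is an open condition. Where it holds, $\mathcal C_\theta$ is the kernel of a map of vector bundles, so its dimension is upper semicontinuous. It suffices to check one point. Take
$$
W_1=I,\quad W_2=I+\mathbf 1\mathbf 1^T,\quad W_3=V^{-1},\quad W_t=I\ \ (t\ge4),\qquad
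V=\begin{pmatrix}1&1&2\\2&1&1\\1&2&1\end{pmatrix}.
$$
This point is invariant under cyclic relabeling of the states.

Put $m=n-3$, $\lambda_i=A_{3,i}=z_i^2+z_1^2+z_2^2+z_3^2$ and $\kappa=A_4$. Thus $\kappa V=(z_i\lambda_i)_i$. For $t\ge4$ we have $A_{t,i}=\kappa_iz_i^{t-4}$ and $B_{t,i}=z_i^{n-t}$. Therefore $T_\theta$ consists of the forms
$$
\sum_iz_i^m\dot\kappa_i+\sum_{i\ne j}\kappa_iF_{ij},\qquad \dot\kappa\in\mathcal K. \tag{A.3}
$$
Here $F_{ij}$ is a form of degree $m$ in $z_i,z_j$ that is divisible by $z_iz_j$, and $\mathcal K$ is the space of derivatives of $\kappa$.

Let $\mathcal L$ be the space of derivatives of $\lambda$. Put $\mathcal N=\operatorname{span}(z_i\lambda_i)$ and $\mathcal D=\operatorname{span}(z_i^2)$. Differentiating the recursion for $A_t$ gives
$$
\mathcal KV=\mathcal N^3+\mathcal LZ,\qquad
\mathcal LW_2^{-1}=\bigoplus_i(\mathcal D+z_i\mathcal F_1). \tag{A.4}
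$$

*Step 1: the first three matrices.* Modulo $u$, the space $\mathcal N$ becomes
$$
\mathcal P=\operatorname{span}\{x(2x^2+y^2),\ y(x^2+2y^2)\}.
$$
These two cubics are coprime. We use two facts:

- (P1) No nonzero member of $\mathcal P$ is divisible by $x^2$ or by $y^2$.
- (P2) For $e\le2$, a relation $\sum_{k=0}^e p_kx^ky^{e-k}=0$ with $p_k\in\mathcal P$ forces every $p_k=0$.

The only members of $\mathcal N$ divisible by $z_i$ are the multiples of $z_i\lambda_i$. Since $\mathcal D^3\subset\mathcal L$, the space $\mathcal N^3\cap\mathcal LZ$ has dimension 3. Also $\dim\mathcal L=15$, so $\dim\mathcal K=9+15-3=21$.

We claim that
$$
\dim\{a\in\mathcal F_2^3:z_ka\in\mathcal K\text{ for all }k\}\le3. \tag{A.5}
$$
For such an $a$, the products of $(aV)_1$ with $x$ and $y$ lie in $\mathcal P$ modulo $u$. Since $\mathcal P$ has no common factor, $u$ divides $(aV)_1$. By symmetry, $aV=a'Z$ with $a'\in\mathcal F_1^3$. The description of $\mathcal N$ above and (A.4) now give $z_ka'\in\mathcal L$ for all $k$. Repeat the argument with $\operatorname{span}(x^2,y^2)$ in place of $\mathcal P$. It shows that $(a'W_2^{-1})_i$ is a multiple of $z_i$, which proves (A.5).

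*Step 2: only extreme terms of the $F_{ij}$ occur.* Write $P\equiv_bP'$ if every monomial of $P-P'$ has degree at most $b$ in $x$ or degree at most $b$ in $y$. Multiplication by a form of degree $e$ raises $b$ by at most $e$. Dividing by a monomial, or extracting the coefficient of a power of $u$, does not raise it.

The form (A.3) is $\equiv_3\kappa_2F_{23}+\kappa_3F_{32}$. With $s=x^2+y^2$ and $G=V^{-1}(0,F_{23},F_{32})^T$, the latter equals
$$
P(G)=u(s+2u^2)G_1+(s+u^2)(xG_2+yG_3)+x^3G_2+y^3G_3,
$$
where $G_1+G_2+2G_3=0$.

Suppose first that $P(G)\equiv_b0$. The coefficients of $u^3$, $u^2$ and $u^0$ give
$$
G_1\equiv_b0,\qquad xG_2+yG_3\equiv_b0,\qquad x^3G_2+y^3G_3\equiv_{b+2}0.
$$
Hence $(y-2x)G_3\equiv_{b+1}0$ and $(y^2-x^2)G_3\equiv_{b+2}0$. Subtracting $y+2x$ times the first from the second gives $3x^2G_3\equiv_{b+2}0$. Thus
$$
P(G)\equiv_b0\quad\Longrightarrow\quad F_{23}\equiv_{b+2}0,\quad F_{32}\equiv_{b+2}0. \tag{A.6}
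$$

Now let $C=\sum_kC_k(x,y)u^k\in\mathcal C_\theta$, and write $uC\equiv_3P(G)$ and $xC\equiv_3P(G')$. The first relation gives $C_k\equiv_30$ for $k\ge3$, together with
$$
C_2\equiv_32G_1,\quad C_1\equiv_3xG_2+yG_3,\quad C_0\equiv_3sG_1,\quad
s(xG_2+yG_3)+x^3G_2+y^3G_3\equiv_30.
$$
The coefficients of $u^3$ and $u$ in the second give $G_1'\equiv_40$ and then $C_1\equiv_60$. Therefore $xG_2+yG_3\equiv_60$ and $x^3G_2+y^3G_3\equiv_80$. It follows that $(x^2-y^2)G_i\equiv_80$ for $i=2,3$, and hence for $i=1$.

Since $G_2'\equiv_4-2G_3'$, the coefficients of $u^2$ and $u^0$ in the second relation give
$$
2xG_1\equiv_5(y-2x)G_3',\qquad -xsG_1\equiv_7(y^3-2x^3)G_3'.
$$
Eliminating $G_3'$ yields $hG_1\equiv_80$, where $h=2(y^3-2x^3)+(y-2x)s$. We have $h(1,1)=-4$ and $h(1,-1)=-12$, so $h$ is coprime to $x^2-y^2$. Consequently $x^4=q_2(x^2-y^2)+q_1h$ for some forms $q_e$ of degree $e$. This gives $G_1\equiv_{10}0$ and $C\equiv_{12}0$.

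Thus $z_kC\equiv_{13}0$ for every $k$. Apply (A.6) and cyclic symmetry. In any representation (A.3) of $z_kC$, or of zero, each monomial of each $F_{ij}$ has one of its two exponents at most 15.

*Step 3: the three corners.* Every monomial in such a representation has an exponent of at least $n-18$. The representation therefore splits into three pieces with disjoint monomials, one for each variable. At $u=1$, the first piece is
$$
\dot\kappa_1+\sum_{e=1}^{15}(p_ex^e+q_ey^e),\qquad
p_e\in\operatorname{span}(\kappa_1,\kappa_2),\quad q_e\in\operatorname{span}(\kappa_1,\kappa_3). \tag{A.7}
$$
Because $V$ has no zero entry, neither span contains $u\lambda_1$. Taking the cubic part thus maps each span isomorphically onto $\mathcal P$. By (P1) and (P2), the sum $\mathcal Px^e+\mathcal Py^e$ is direct for every $e\ge1$. If $e$ is the largest index with $(p_e,q_e)\ne0$, then (A.7) has degree $e+3$ and its leading form belongs to this sum.

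In particular, zero has only the trivial representation. Hence
$$
\dim T_\theta=21+6(m-1)=6n-3.
$$

Every monomial of $C\in\mathcal C_\theta$ has an exponent of at least $n-19>n/2$. So $C$ also splits into three pieces, compatibly with multiplication by each $z_k$. Let $C^*$ be its first piece at $u=1$. Then $C^*$, $xC^*$ and $yC^*$ all have the form (A.7).

Suppose that $C^*$ has degree $e+3$ with $e\ge1$, and write its leading form as $px^e+qy^e$ with $p,q\in\mathcal P$. The leading form of $yC^*$ gives
$$
px^ey=p'x^{e+1}+q'y^{e+1},\qquad p',q'\in\mathcal P.
$$
For $e=1$, (P2) gives $p=0$. For $e\ge2$, (P1) gives $q'=0$, and (P2) again gives $p=0$. The same argument with $xC^*$ gives $q=0$, a contradiction.

Thus $\deg C^*\le3$. Its cubic part $\bar C$ satisfies $x\bar C=px+qy$ and $y\bar C=p'x+q'y$, with all four coefficients in $\mathcal P$. Comparing the two expressions for $xy\bar C$ and using (P2) gives $q=0$. Hence $\bar C\in\mathcal P$.

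The cubic parts of the three pieces therefore range over a space of dimension at most 6. If they all vanish, then $C=\sum_iz_i^ma_i$ with $a\in\mathcal F_2^3$. The pieces of $z_kC$ then have degree at most 3, so $z_ka\in\mathcal K$. By (A.5), $\dim\mathcal C_\theta\le6+3$. ∎

### A.3. Locating the two ends of the day

**Lemma A.3.** *For generic $\theta\in\Theta$, the members of $\mathcal C_\theta$ divisible by $z_i$ are exactly the linear combinations of $L_i$ and $R_i$.*

*Proof.* We first construct further members of $\mathcal C_\theta$. Assume that each $V_t=W_t^{-1}$ exists and has nonzero diagonal entries. Put $Y_{t,ij}=A_{t,i}B_{t,j}$.

Both $z_iY_{t,ij}$ and $z_jY_{t,ij}$ lie in $T_\theta$. To see this, expand $B_{t,j}$ or $A_{t,i}$ by one step and use (A.1). At $t=1$ and $t=n$, the form $Y_{t,ij}$ is itself a combination of the $R_k$ or of the $L_k$.

The two recursions also give
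$$
\sum_jV_t(i,j)Y_{t,ij}=z_iA_{t,i}B_{t+1,i}=\sum_jV_t(j,i)Y_{t+1,ji}.
$$
For $j\neq i$, define
$$
J_{ij}=\sum_{t=1}^{n-1}\frac{V_t(i,j)Y_{t,ij}-V_t(j,i)Y_{t+1,ji}}{V_t(i,i)}.
$$
If $\{i,j,k\}=\{1,2,3\}$, telescoping gives $J_{ij}+J_{ik}=A_{n,i}-B_{1,i}\in\mathcal C_\theta$. We know that $z_iJ_{ij}$, $z_jJ_{ij}$ and $z_kJ_{ik}$ lie in $T_\theta$. Hence $z_kJ_{ij}$ does too, and $J_{ij}\in\mathcal C_\theta$.

We claim that $L_2,L_3,R_2,R_3,J_{12},J_{21},J_{31}$ are generically independent modulo $u$. With matrix units $E_{ij}$, take
$$
W_2=I+2(E_{23}+E_{32}),\qquad W_6=W_7=I+E_{21}+E_{13},
$$
and let all other matrices equal $I$. Then $V_6=V_7=I-E_{21}-E_{13}+E_{23}$. At $u=0$,
$$
\begin{aligned}
L_2&=(x^2+2y^2)x^{n-3},& R_2&=x(x^{n-2}+2y^{n-2}),\\
L_3&=(y^2+2x^2)y^{n-3},& R_3&=y(y^{n-2}+2x^{n-2}).
\end{aligned}
$$
With $\mu=(x^2+2y^2)x^3y^{n-8}$, we also have
$$
J_{12}=xy\,\mu,\qquad J_{21}=-(xy+y^2)\mu,\qquad J_{31}=(xy+x^2)\mu.
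$$
These last three forms are independent, and their $y$-exponents lie between $n-8$ and $n-4$. The $y$-exponents $2$, $n-3$, $n-2$ and $1$ occur only in $L_2$, $L_3$, $R_2$ and $R_3$, respectively. This proves the claim.

Relabeling the states shows that each pair $L_i,R_i$ is generically independent, and that reduction modulo each $z_i$ has rank at least 7 on $\mathcal C_\theta$. By Lemma A.2, the kernel of this reduction has dimension at most 2. It contains $L_i$ and $R_i$. ∎

### A.4. Proof of Proposition A.1

Let $X$ be the Zariski closure of $\Phi(\Theta)$. By generic smoothness, for generic $\theta$ the point $\Phi(\theta)$ is smooth on $X$, and the tangent space there is contained in $T_\theta$. Choose $U$ so that this and Lemmas A.2 and A.3 hold, together with the following conditions.

- All $W_t$ are invertible and have no zero entries.
- For all $t$ and $j$, the two forms $z_iB_{t,i}$ with $i\ne j$ are independent modulo $z_j$, and likewise for $z_iA_{t,i}$.
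- The forms $A_{2,1}$ and $B_{n-1,1}$ are not proportional, and assertion 3 holds.

All these conditions are open and nonempty. The second holds when every $W_t=I$. The third holds when $W_1=\mathbf 1\mathbf 1^T$ and the other matrices equal $I$.

By Lemma A.2, the kernel of $d\Phi$ consists exactly of the directions (A.2). This proves assertion 2.

A relation among the $R_j$ and $L_j$ with linear forms as coefficients is a kernel direction involving only $W_1$ and $W_{n-1}$. In (A.2), this forces all $\zeta_t(i)$ with $2\le t\le n-1$ to be equal. So, up to a scalar, the only such relation is
$$
\sum_jA_{2,j}R_j=\sum_jB_{n-1,j}L_j, \tag{A.8}
$$
in which both sides equal $\Phi(\theta)$.

Now let $\Phi(\theta')=\Phi(\theta)$, with no condition on $\theta'\in\Theta$. Varying $W_1'$ shows that each $z_kR_j'$ is tangent to $X$ at this point. Thus $R_j'\in\mathcal C_\theta$, and Lemma A.3 gives $R_j'=a_jL_j+b_jR_j$. Substitute this into $\Phi=\sum_jA_{2,j}'R_j'$. The uniqueness of (A.8) gives a scalar $\tau$ with
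$$
a_jA_{2,j}'=\tau B_{n-1,j},\qquad b_jA_{2,j}'=(1-\tau)A_{2,j}\qquad(j=1,2,3).
$$
Nonproportionality forces $\tau\in\{0,1\}$. The case $\tau=1$ is the case $\tau=0$ for the reversed parameter $(W_{n-1}^T,\dots,W_1^T)$, and the remaining argument is symmetric under reversal.

Suppose then that $\tau=0$. We have $a_j=0$ and $b_j\ne0$. A gauge change of $\theta'$ makes $W_1'=W_1$ and $B_2'=B_2$.

Suppose inductively that $B_t'=B_t$ for some $t\le n-1$. Then
$$
W_t'ZB_{t+1}'=W_tZB_{t+1}.
$$
The three entries on the right are independent. Hence the entries of $ZB_{t+1}'$ and those of $ZB_{t+1}$ are bases of the same space. Its only members divisible by $z_j$ are the multiples of $z_jB_{t+1,j}$. So $B_{t+1,j}'$ is a nonzero multiple of $B_{t+1,j}$.

A gauge change makes $B_{t+1}'=B_{t+1}$, and none is needed if $t+1=n$. Independence then gives $W_t'=W_t$. By induction, $f_{\theta'}=f_\theta$. ∎

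### A.5. Proofs of Theorem 2.1 and Corollary 2.2

Write $W_1=\operatorname{diag}(\pi)P_1$ and $W_t=P_t$ for $t\ge2$. For a set $\mathcal I$ of three states, let $\theta_{\mathcal I}$ be the restriction of these matrices to $\mathcal I$. The polynomial $\Phi(\theta_{\mathcal I})$ is determined by $Sf$.

Up to gauge changes and a scalar, every positive $\theta$ is such a restriction. Indeed, normalize the rows successively, starting from the last matrix, and normalize the total mass of $W_1$. If $K>3$, halve the matrices and assign the remaining probability to the other states.

Take a nonzero polynomial that vanishes outside $U$. For some fixed gauge change and scalar, its pullback to the chain parameters is therefore nonzero. The conclusions of Proposition A.1 are invariant under these operations. They consequently hold for every triple of a generic chain.

If $Sg=Sf$, then on each $\mathcal I^n$ either $g=f$ or $g=f^R$. By assertion 3, triples that share two states make the same choice, so all triples do. Reversing $g$ if necessary, we find that $g=f$ on all paths that use at most two states. Any product-form law that is positive on constant paths satisfies
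$$
f(x)=\frac{\prod_{t=1}^{n-1}f\big(x_t^{[t]}x_{t+1}^{[n-t]}\big)}{\prod_{t=2}^{n-1}f\big(x_t^{[n]}\big)}, \tag{A.9}
$$
where $i^{[t]}$ denotes $t$ repetitions of $i$. This follows by canceling factors. Hence $g=f$.

Similarly, a tangent vector annihilated by $S$ vanishes on every $\mathcal I^n$, by assertion 2. Differentiating (A.9) shows that it is zero.

For $K=2$, the map $S$ sends a manifold of dimension $2n-1$ into a simplex of dimension $n$. Its rank is locally constant at generic points, so the local fibers have dimension at least $n-1$. This completes the proof of Theorem 2.1.

For Corollary 2.2(a), let $\mathcal Y$ be the Zariski closure of the restricted sequences $(P_t(\eta))_{t\ge8}$. It is irreducible because the parametrization is analytic on a connected set. Apply the normalization above to $W_7,\dots,W_1$ only. The exceptional parameters then lie in the zero set of a nonzero analytic function, and the same argument applies.

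For (b), take the union of the emission laws of the two models. Their $n$-fold products are linearly independent. The law of the empirical distribution determines the symmetrized law of the observations, and hence the law of the hidden counts. Thus the two chains visit the same emission laws, and Theorem 2.1 applies.

For (c), the law of the empirical distribution determines $\sum_\sigma f(x_{\sigma(1)},\dots,x_{\sigma(n)})$. By continuity, this holds also at points with ties. It therefore determines the polynomial $\Phi$ of every triple. Almost surely, all triples from a fixed countable dense set lie in $U$. The preceding argument identifies $f$ up to reversal on that set, and continuity does the rest. ∎

### A.6. Proofs of Theorem 3.1 and Corollary 3.2

We use the trisecant lemma (Chiantini and Ciliberto, 2002): if an irreducible complex projective variety spans its ambient space and has codimension at least $M$, then the span of $M$ general points of the variety meets it only in those points.

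The projective closure of $S\mathcal M$ is irreducible, and it has codimension $D-d$ by Theorem 2.1. It spans the ambient space because $\mathcal M$ contains all point masses. Put $h_a=Sf_a$, and let $\mathsf P$ be the orthogonal projection onto $\operatorname{span}(h_1,\dots,h_M)^\perp$. Generically the $h_a$ are independent. The lemma and Theorem 2.1 show that $\mathsf PSg=0$ only for $g\in\bigcup_a\{f_a,f_a^R\}$.

Let $\mathcal T_a$ be the tangent space of $\mathcal M$ at $f_a$. The space $S\mathcal T_a+\mathbb Rh_a$ has dimension $d$, so generically the other $h_b$ are independent modulo it. Vectors in $S\mathcal T_a$ have coordinate sum zero. It follows that $\mathsf PS$ is injective on $\mathcal T_a$. This injectivity near the zeros, and compactness away from them, give
$$
\|\mathsf PSg\|\ge c_1\min_a\min(\|g-f_a\|,\ \|g^R-f_a\|)\qquad(g\in\mathcal M). \tag{A.10}
$$

Reversing individual chains changes neither $\Gamma_{\Pi'}$ nor $Q_{\Pi'}$. We may therefore assume that, $\Pi'$-almost surely, the minimum in (A.10) equals $\|g-f_{a(g)}\|$ for a measurable index $a(g)$. Define
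$$
w_a'=\Pi'\{a(g)=a\},\qquad m_a=\int_{a(g)=a}(g-f_a)\,d\Pi',\qquad v=\int\|g-f_{a(g)}\|^2d\Pi'.
$$
Put $\varepsilon=\|\Gamma_{\Pi'}-\Gamma_\Pi\|$. The implied constants below do not depend on $\Pi'$.

Taking the trace of $\mathsf P(\Gamma_{\Pi'}-\Gamma_\Pi)\mathsf P$ and using (A.10) gives $v=O(\varepsilon)$. Next,
$$
\Gamma_{\Pi'}-\Gamma_\Pi=\sum_a\{(w_a'-w_a)h_ah_a^T+(Sm_a)h_a^T+h_a(Sm_a)^T\}+O(v). \tag{A.11}
$$
Multiply on the left by $\mathsf P$. Independence of the $h_a$ gives $\mathsf PSm_a=O(\varepsilon)$. Since $\mathcal M$ is smooth at $f_a$, the vector $m_a$ is within $O(v)$ of $\mathcal T_a$. Injectivity on $\mathcal T_a$ then gives $m_a=O(\varepsilon)$, and (A.11) gives $w_a'-w_a=O(\varepsilon)$.

A Taylor expansion of $g^{\otimes l}$ now yields
$$
\|Q_{\Pi'}-Q_\Pi\|=O\Big(\sum_a|w_a'-w_a|+\sum_a\|m_a\|+v\Big)=O(\varepsilon).
$$
If $\varepsilon=0$, then $v=0$ and $w'=w$. The converse is immediate, and Theorem 3.1 follows.

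For Corollary 3.2, the mean squared error of $\hat\Gamma_1-\hat\Gamma_2$ is at most $2/N$. Markov's inequality gives the level. It also gives power at least $1-\beta$ when
$$
c\Delta>\sqrt{2/N}\,(\alpha^{-1/2}+\beta^{-1/2}).
$$
For the lower bound, every cell of $Q_\Pi$ is positive, so $\chi^2(Q_{\Pi'}\|Q_\Pi)\le C_1\Delta^2$. Distinguishing $(\Pi,\Pi)$ from $(\Pi,\Pi')$ with errors $\alpha$ and $\beta$ requires
$$
(1+C_1\Delta^2)^N-1\ge4(1-\alpha-\beta)^2.
$$
This implies $N\ge c'/\Delta^2$. ∎

### A.7. Proof of Theorem 4.1

We combine moment matching with Fourier inversion, as Diakonikolas, Kane and Stewart (2016) do for independent summands.

Let $r$ be the largest integer with $r^{K-1}<n$. There are fewer than $n$ monomials of degree less than $r$ in $H_1,\dots,H_{K-1}$. We can therefore choose $a$ with $\max_t|a_t|=1$ such that
$$
\psi=\sum_ta_t\{\mathbf 1(X_t=1)-P(X_t=1)\}
$$
is orthogonal under $f$ to all of them.

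Given the other coordinates, each $X_t$ takes every value with probability at least $\delta^2$. Applying this at an index with $|a_t|=1$ gives $E|\psi|\ge\delta^2$. The laws $g_\epsilon\propto fe^{\epsilon\psi}$ are Markov. Letting $\epsilon\to0$ and using Fourier inversion, we obtain
$$
c(f)\le\delta^{-2}\sum_h|E\{\psi\mathbf 1(H=h)\}|\le\delta^{-2}(n+1)^{K-1}\sup_\omega|G(\omega)|.
$$
Here $G(\omega)=E(\psi e^{i\xi})$, $\xi=\langle\omega,H-EH\rangle$ and $\omega\in[-\pi,\pi]^{K-1}\times\{0\}$.

We bound $G$ in two ways. For the $t$th term of $\psi$, condition on $X_t$ and on all odd-indexed coordinates. At least $n/2-2$ coordinates remain. They are conditionally independent, and each gives probability at least $\delta^2$ to every state. Hence
$$
|G(\omega)|\le n\exp(-\gamma_1n\|\omega\|^2).
$$

Next, each transition contracts total variation by a factor of at most $1-\delta$. The Doob martingale of $\xi$ thus has increments bounded by $2\|\omega\|/\delta$. Orthogonality, Taylor's formula and Azuma's inequality give
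$$
|G(\omega)|\le n\,E|\xi|^r/r!\le n\big(C_2\|\omega\|\sqrt{n/r}\big)^r.
$$

Use the second bound when $\|\omega\|\le\sqrt{r/n}/(eC_2)$ and the first otherwise. This gives $\sup|G|\le ne^{-\gamma_2r}$. All constants depend only on $K$ and $\delta$, and $r\ge n^{1/(K-1)}-1$. ∎
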